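# A Sharp Derivative Criterion for the Solvability and Galerkin Approximation of Monotone Equations of Hammerstein Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space and $Y$ a closed subspace of $X^*$, equipped with strongly convergent Galerkin projections. Let $K:X\to Y$ and $F:Y\to X$ be continuous monotone maps, with $X$ reflexive or $F$ weakly compact. Suppose that on the ball of radius $r$ the derivative of $F$, understood weakly, is angle-bounded with constant $a(r)$, where $a$ is positive, continuous and nondecreasing. We prove that if $\int_1^\infty dr/(r\,a(r)^2)=\infty$, then $u+KFu=h$ has exactly one solution for every $h$, and the Galerkin approximations converge to it strongly. For every $a$ with a finite integral, existence can fail even in the plane. The criterion contains the Galerkin theorem of Brézis and Browder, and it is strictly more general even for arbitrarily small constant $a$.

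## 1. Introduction

Let $E$ be a real normed space and let $\langle\cdot,\cdot\rangle$ denote its pairing with $E^*$, written in either order. A map $F:E\to E^*$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. A linear map $A$ is *$a$-angle-bounded* if it is monotone and

$$|\langle Ax,y\rangle-\langle Ay,x\rangle|\le 2a\langle Ax,x\rangle^{1/2}\langle Ay,y\rangle^{1/2},\qquad x,y\in E. \tag{1.1}$$

This notion arose in the study of the equation of Hammerstein [1],

$$u(x)+\int\kappa(x,y)f(y,u(y))\,dy=h(x), \tag{1.2}$$

whose operator form is

$$u+KFu=h. \tag{1.3}$$

Monotonicity of $K$ and $F$ does not make (1.3) solvable. If both are the rotation of the plane through a right angle, then $I+KF=0$. Amann [2] and Browder and Gupta [3] excluded this behaviour by imposing (1.1) on a linear $K$ (see also Hess [4]).

Brézis and Browder [5, 6] called a nonlinear monotone map *angle-bounded* if, for some $\sigma$,

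$$\langle Fz-Fx,y-z\rangle\le\sigma\langle Fy-Fx,y-x\rangle,\qquad x,y,z\in E. \tag{1.4}$$

Under this hypothesis they obtained existence, uniqueness and strong convergence of Galerkin approximations (Theorem BB below). The range theory of Brézis and Haraux [7] uses *$3^*$-monotonicity*, which asks only that the left side of (1.4) be bounded above in $z$. Further range theorems are due to Brézis and Nirenberg [8], and Simons [9] gave abstract Hammerstein theorems in terms of Fitzpatrick functions.

A second line of work uses iteration. Following Chidume and Zegeye [10], Chidume and Djitte [11] studied a coupled explicit process in Hilbert space without angle-boundedness. Chidume and Idu [12] and Mendy, Sene and Djitte [13] treated classes of reflexive spaces. These convergence theorems assume that a solution exists.

Condition (1.4) is automatic for monotone gradients. For a system without a potential it is an inequality on all triples of points, whereas (1.1) can be checked directly on a Jacobian. The comparison with Theorem BB in [11] defines angle-boundedness by (1.1) and then applies it to a nonlinear map. This suggests two questions. Does the theory of Brézis and Browder hold when (1.1) is imposed only on the derivatives $F'(x)$? If so, how fast may the constant grow with $\|x\|$?

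We answer both questions. Let $F'$ be $a(r)$-angle-bounded on the ball of radius $r$, with $a$ positive, continuous and nondecreasing. For continuous monotone maps in the Galerkin setting of Section 3, the conclusions of Brézis and Browder hold whenever

$$\int_1^\infty\frac{dr}{r\,a(r)^2}=\infty \tag{1.5}$$

(Theorem 3.1). No bound on the size of $F'$ and no coercivity is required. For every $a$ violating (1.5) there is a planar equation with no solution (Theorem 3.2).

The result cannot be obtained by integrating (1.1) to get (1.4). For every constant $a>0$ there is a map with $a$-angle-bounded derivatives that is not even $3^*$-monotone (Theorem 3.3). We prove a substitute for (1.4) by integrating a nonnegative $2$-form over a curved triangle (Lemma 2.2). To our knowledge, this inequality, the criterion (1.5) and the counterexamples are new. The remaining tools are classical: Brouwer degree, Minty's argument, and the uniform boundedness principle, used as in [7].

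## 2. Preliminaries

In this section $F:E\to E^*$ is continuous and monotone. We write $r^{\pm}=\max\{\pm r,0\}$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$.

Condition (1.1) is equivalent to
$$|\langle Ax,y\rangle-\langle Ay,x\rangle|\le a(\langle Ax,x\rangle+\langle Ay,y\rangle)\quad\text{for all }x,y.$$
Hence the $a$-angle-bounded matrices form a closed convex cone.

For $x,d_1,d_2\in E$, the *planar section* $f=(f_1,f_2)$ of $F$ is

$$f_i(\xi,\eta)=\langle F(x+\xi d_1+\eta d_2)-Fx,\ d_i\rangle,\qquad i=1,2. \tag{2.1}$$

It is continuous and monotone, and $f(0)=0$.

**Definition 2.1.** The map $F$ is *locally $a$-angle-bounded* in an open set $\Omega$ if the matrix $\int\chi f'$ is $a$-angle-bounded for every planar section $f$ and every nonnegative $\chi\in C_c^\infty(\mathbb R^2)$ whose support is mapped into $\Omega$ by $(\xi,\eta)\mapsto x+\xi d_1+\eta d_2$. Here $f'$ is the distributional Jacobian.

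A continuous nondecreasing function $a:[0,\infty)\to(0,\infty)$ is an *angle function* for $F$ if, for every $r>0$, the map $F$ is locally $a(r)$-angle-bounded in $\{\|x\|<r\}$.

For $F$ of class $C^1$, the last condition says that $F'(x)$ is $a(\|x\|)$-angle-bounded for every $x$. In general, the mollifications of $f$ are smooth and monotone, converge to $f$ locally uniformly, and have Jacobians of the form $\int\chi f'$.

For the section with $d_1=y-x$ and $d_2=z-x$ we have

$$\begin{gathered}
f_1(e_1)=\langle Fy-Fx,y-x\rangle,\qquad f_2(e_1)=\langle Fy-Fx,z-x\rangle,\\
tf_1(e_2)-f_2(e_2)=\langle Fz-Fx,\ x+t(y-x)-z\rangle .
\end{gathered}\tag{2.2}$$

The following lemma is the basis of all our positive results.

**Lemma 2.2.** *Let $0<t<1$ and $m\ge1$. Let $\varphi,\psi,b$ be positive functions of $\eta\in(0,\infty)$, with $\varphi,\psi\in C^1$ and $\varphi'>0$, such that*

$$(1-t)\eta\psi'=-t\varphi',\qquad (m+1)\eta\psi\le m\varphi, \tag{2.3}$$

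$$|\varphi'-(m+1)\psi|+b\,\bigl(\varphi'+(m+1)\psi\bigr)\le2\sqrt{-m\varphi\psi'}. \tag{2.4}$$

*Suppose that $\varphi(\eta_1)=(1-t)\psi(\eta_1)$ and $0<\eta_0<\eta_1$. Let $f:\mathbb R^2\to\mathbb R^2$ be monotone and $C^1$, with $f(0)=0$. Assume that $f'(\xi,\eta)$ is $b(\eta)$-angle-bounded on $\Delta=\{\xi\ge0,\ \eta>0,\ \xi+\eta\le1\}$. Then*

$$tf_1(e_2)-f_2(e_2)\le\frac{\varphi(\eta_0)}{\varphi(\eta_1)}\Bigl(f_2(e_1)^-+\frac{f_1(e_1)}{\eta_0}\Bigr). \tag{2.5}$$

*Proof.* Put $\delta=f_1(e_1)$, $q=f_2(e_1)^-$ and $\Gamma=tf_1(e_2)-f_2(e_2)$. Monotonicity gives $\langle f(p),p\rangle\ge0$ for all $p$, so $\delta\ge0$ and $f_2(e_2)\ge0$. We may therefore assume $\Gamma>0$, and then $f_1(e_2)>0$.

Write $\rho=1-\xi$. By (2.3), $\varphi/\psi$ is strictly increasing and exceeds $\eta$. Consequently

$$D=\{(\xi,\eta):\ \eta_0\le\eta\le\eta_1,\ \ \varphi(\eta)/\psi(\eta)\le\rho\le1-t\}$$

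is a curved triangle contained in $\Delta$, and $\xi\ge t$ on $D$. Define

$$V=\rho^m\varphi(\eta),\qquad U=\rho^{m+1}\psi(\eta),\qquad \Theta=f_2\,dV-f_1\,dU .$$

*Step 1. We show that $\int_{\partial D}\Theta\ge0$ for the counterclockwise orientation.* Differentiation gives

$$d\Theta=\rho^{m-1}\Bigl[-\psi'\rho^2\,\partial_1f_1+m\varphi\,\partial_2f_2+\rho\bigl(\varphi'\,\partial_1f_2-(m+1)\psi\,\partial_2f_1\bigr)\Bigr]d\xi\wedge d\eta. \tag{2.6}$$

The derivatives $\partial_1f_1$ and $\partial_2f_2$ are nonnegative. Let $W=(\partial_1f_1\,\partial_2f_2)^{1/2}$. The first two terms in the bracket have sum at least $2\rho\sqrt{-m\varphi\psi'}\,W$.

Monotonicity and (1.1) give, respectively,

$$|\partial_1f_2+\partial_2f_1|\le2W,\qquad|\partial_1f_2-\partial_2f_1|\le2bW .$$

So the last term in the bracket is at least $-\rho W$ times the left side of (2.4). The bracket is therefore nonnegative, and Green's theorem proves the claim.

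*Step 2. We estimate the three sides.* Let $p=(\xi,\eta)$.

On the left side, where $\xi=t$, (2.3) gives

$$\Theta=(1-t)^m\,\frac{\varphi'(\eta)}{\eta}\,\langle f(p),p\rangle\,d\eta .$$

This side is traversed downward, so its contribution is at most $0$.

On the bottom side, where $\eta=\eta_0$,

$$\Theta=-m\rho^{m-1}\frac{\varphi(\eta_0)}{\eta_0}\langle f(p),p-\ell e_1\rangle\,d\xi,\qquad \ell=\xi+\rho\,\frac{(m+1)\eta_0\psi(\eta_0)}{m\varphi(\eta_0)} .$$

By (2.3), $0\le\ell\le1$. Hence

$$\begin{aligned}
\langle f(p),p-\ell e_1\rangle&=(1-\ell)\langle f(p),p\rangle+\ell\langle f(p),p-e_1\rangle\\
&\ge\ell\langle f(e_1),p-e_1\rangle\ge-(\delta+\eta_0q).
\end{aligned}$$

The bottom side thus contributes at most $\Lambda\varphi(\eta_0)(q+\delta/\eta_0)$, where

$$\Lambda=(1-t)^m-\bigl(\varphi(\eta_0)/\psi(\eta_0)\bigr)^m>0 .$$

On the curved side $U=V$, so $\Theta=(f_2-f_1)\,dV$. We have

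$$e_2-e_1=\lambda(e_2-p)-\nu p,\qquad\lambda=1+\frac\eta\xi\ge1,\qquad\nu=\frac{1-\xi-\eta}{\xi}\ge0 .$$

Therefore, by monotonicity,

$$f_2(p)-f_1(p)\le\lambda\langle f(e_2),e_2-p\rangle=\lambda\bigl[(1-\eta)f_2(e_2)-\xi f_1(e_2)\bigr]\le-\Gamma .$$

This side is traversed upward. Along it $V$ increases, with total increment at least $\Lambda\varphi(\eta_1)$. Its contribution is at most $-\Gamma\Lambda\varphi(\eta_1)$.

Adding the three contributions and using Step 1 yields (2.5). ∎

Power weights give the substitute for (1.4).

**Theorem 2.3.** *Let $\Omega\subset E$ be open and convex.*

(i) *For $a>0$ and $0<t<1$ there is $\beta=\beta(a,t)>0$ with the following property. If $F$ is locally $a$-angle-bounded in $\Omega$, then for all $x,y,z\in\Omega$ and $0<s\le1$,*

$$\langle Fz-Fx,\ x+t(y-x)-z\rangle\le s\,\langle Fy-Fx,x-z\rangle^++\frac\beta t\,s^{-\beta}\langle Fy-Fx,y-x\rangle. \tag{2.7}$$

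*Any prescribed $\beta>a^2$ is admissible for all sufficiently small $t$.*

(ii) *Consider the inequality*

$$\langle Fz-(1-s)Fx-sFy,\ (1-t)x+ty-z\rangle\le C\langle Fy-Fx,y-x\rangle,\qquad x,y,z\in\Omega. \tag{2.8}$$

*The following are equivalent.*

- (a) *$F$ is locally $a$-angle-bounded in $\Omega$ for some $a$.*
- (b) *For every $(t,s)\in(0,1)^2$, (2.8) holds with some $C\ge0$.*
- (c) *For one pair $t\ne s$ in $[0,1]$, (2.8) holds with some $C\ge0$.*

*In particular, since (1.4) is the case $(t,s)=(1,0)$, every continuous angle-bounded map has a constant angle function.*

*Proof.* (i) Put $\gamma=1/(1+\beta)$ and $k=t/(\beta(1-t))$. Take

$$\varphi=\eta^\gamma,\qquad\psi=k\eta^{\gamma-1},\qquad b=a .$$

The identity in (2.3) holds, and the other conditions become

$$(m+1)k\le m,\qquad|\gamma-(m+1)k|+a\bigl(\gamma+(m+1)k\bigr)\le2\sqrt{mk(1-\gamma)}. \tag{2.9}$$

For fixed $t$ and $m=1$, these hold for large $\beta$. Indeed, the left sides are $O(1/\beta)$, while the last right side has order $\beta^{-1/2}$.

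If instead $\beta>a^2$ is given, define $m$ by $(m+1)k=\gamma$. Then $m\to\infty$ as $t\to0$, and (2.9) reduces to $\gamma\le m$ and $a^2\le\beta m/(m+1)$. Both hold for small $t$.

Here $\eta_1=t/\beta$. For $s<1$ take $\eta_0=\eta_1s^{1/\gamma}$. Apply Lemma 2.2 to $f^\varepsilon-f^\varepsilon(0)$, where $f^\varepsilon$ is a mollification of the section in (2.2). This is legitimate for small $\varepsilon$, because the triangle with vertices $x,y,z$ is a compact subset of $\Omega$. Letting $\varepsilon\to0$ gives (2.7). The case $s=1$ follows by continuity.

(ii) Assume (a). Inequality (2.8) is unchanged when $x,y$ are exchanged and $(t,s)$ is replaced by $(1-t,1-s)$. So we may assume $s\le t$. In the notation (2.2), its left side equals

$$tf_1(e_2)+sf_2(e_1)-f_2(e_2)-stf_1(e_1).$$

If $f_2(e_1)\le0$, this is at most $(\beta/t)s^{-\beta}f_1(e_1)$ by (2.7). If $f_2(e_1)>0$, it is at most $f_1(e_1)$, since monotonicity gives
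$$f_1(e_2)+f_2(e_1)\le f_1(e_1)+f_2(e_2).$$
This proves (b), and (b) clearly implies (c).

Assume (c). Inequality (2.8) passes to planar sections. By averaging over translations, it also passes locally to their convolutions with nonnegative test functions. Let $A=\int\chi f'$ be as in Definition 2.1, and write $Q(p)=\langle Ap,p\rangle$. Linearizing (2.8) for the corresponding convolution gives

$$t\langle Ap,p'\rangle+s\langle Ap',p\rangle\le Q(p)+(C+st)Q(p'),\qquad p,p'\in\mathbb R^2 .$$

Replacing $p$ by its real multiples bounds the modulus of the left side by $2\sqrt{(C+st)Q(p)Q(p')}$. Since $A$ is monotone, we also have $|\langle Ap,p'\rangle+\langle Ap',p\rangle|\le2\sqrt{Q(p)Q(p')}$. These two bounds give (1.1) with
$$a=\frac{2\sqrt{C+st}+t+s}{|t-s|}.\qquad∎$$

A weight with variable exponent leads to the integral condition.

**Lemma 2.4.** *Let $F$ have an angle function satisfying (1.5). Then there is a nondecreasing $\mu:[0,\infty)\to[1,\infty)$, with $\mu(N)=o(N)$ as $N\to\infty$, such that for all $x,w\in E$ there is a constant $C_{x,w}\ge0$ with*

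$$\langle Fz-Fx,w-z\rangle\le C_{x,w}\,\mu(\|z\|),\qquad z\in E. \tag{2.10}$$

*Proof.* Fix an integer $R\ge1$, and let $\|x\|,\|w\|\le R$. Put $y=2w-x$, so that $\|y\|\le3R$. For $r>0$ define

$$b(r)=a(3R+1+r),\qquad\gamma(r)=\frac1{9(1+b(r))^2},$$

$$\varphi(r)=\exp\int_1^r\frac{\gamma(\tau)}{\tau}\,d\tau,\qquad\psi(r)=\int_r^\infty\frac{\varphi'(\tau)}{\tau}\,d\tau .$$

By (1.5), $\varphi(r)\to\infty$ as $r\to\infty$.

The function $\gamma$ is nonincreasing and at most $1/9$. Thus $\varphi(\tau)\le\varphi(r)(\tau/r)^{\gamma(r)}$ for $\tau\ge r$, and so

$$0<\psi(r)\le\frac{\gamma(r)\varphi(r)}{(1-\gamma(r))\,r}\le2\varphi'(r).$$

It follows that $r\psi'=-\varphi'$, that $2r\psi\le\varphi$, and that

$$(1+b)(\varphi'+2\psi)\le\frac{5(1+b)\gamma\varphi}{r}=\frac53\,\frac{\sqrt\gamma\,\varphi}{r}\le2\sqrt{-\varphi\psi'} .$$

Hence (2.3) and (2.4) hold with $t=1/2$ and $m=1$.

Let $Z=\|z-x\|$ and suppose that $Z>Z_0:=2/\psi(1)$. Conditions (2.3) and (2.4) also hold for the rescaled functions
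$$\varphi(Z\eta),\qquad Z\psi(Z\eta),\qquad b(Z\eta).$$
The ratio $\varphi/\psi$ is continuous, strictly increasing and unbounded. So there is a unique $r_Z>1$ with $\varphi(r_Z)=Z\psi(r_Z)/2$, and $r_Z\to\infty$ as $Z\to\infty$.

For $(\xi,\eta)\in\Delta$, the point $x+\xi(y-x)+\eta(z-x)$ has norm at most $3R+Z\eta$. Sufficiently fine mollifications of the section in (2.2) therefore have $b(Z\eta)$-angle-bounded Jacobians on $\Delta$. Apply Lemma 2.2 with $\eta_0=1/Z$ and $\eta_1=r_Z/Z$, and pass to the limit as before. We obtain

$$\langle Fz-Fx,w-z\rangle\le\bigl(\|Fy-Fx\|+\langle Fy-Fx,y-x\rangle\bigr)\frac{Z}{\varphi(r_Z)} .$$

For $Z\le Z_0$, the left side is at most $\langle Fw-Fx,w-z\rangle$, which is bounded. Thus, when $\|x\|,\|w\|\le R$, (2.10) holds with

$$\mu_R(N)=1+\sup\{Z/\varphi(r_Z):\ Z_0<Z\le N+R\},$$

where an empty supremum is $0$.

We have $\mu_R(N)=o(N)$ and $1\le\mu_R(N)\le(1+R)(1+N)$. By dominated convergence, $\mu=\sum_{R\ge1}2^{-R}\mu_R$ has all the required properties. ∎

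**Lemma 2.5.** *Let $F$ have an angle function. If $\{u_j\}$ is bounded and $c_j:=\langle Fu_j-Fu,u_j-u\rangle\to0$, then $Fu_j\to Fu$ in norm. In particular, $\langle Fu'-Fu,u'-u\rangle=0$ implies $Fu'=Fu$.*

*Proof.* Let $\|u_j-u\|\le M$, and put $\omega(r)=\sup_{\|e\|\le1}\|F(u+re)-Fu\|$. By continuity, $\omega(r)\to0$ as $r\to0$.

Apply (2.8) in a large ball, with $x=u$, $y=u_j$, $z=u+re$, $s=1/2$ and $0<t<1$. Expanding and taking the supremum over $\|e\|\le1$ gives

$$\frac r2\|Fu_j-Fu\|\le(C_t+1)c_j+\omega(r)(tM+r).$$

Divide by $r$. Let $j\to\infty$, then $t\to0$, and finally $r\to0$. ∎

Both counterexamples in Section 3 come from one construction.

**Lemma 2.6.** *Let $m\ge3$, $a_0>0$ and $\alpha(\xi)=(\xi^+)^me^\xi$. Let $g\in C^2(\mathbb R)$ satisfy*

$$g\ge1,\quad g'\ge0,\quad g'=0\ \text{on }(-\infty,0],\quad g\ge2|g''|\ \text{on }[0,1],\quad g''\le0\ \text{on }[1,\infty). \tag{2.11}$$

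*There is a monotone $C^1$ map $F=(F_1,F_2)$ of $\mathbb R^2$ such that*

$$F(0,1)=0,\qquad F_1(\xi,\eta)\ge\alpha'(\xi)g(\eta),\qquad F_2\le0. \tag{2.12}$$

*Its Jacobian is $a_0$-angle-bounded where $\eta\le1$. At a point with $\eta\ge1$, it is $a$-angle-bounded provided that*

$$\frac m{m-1}\,g'(\eta)^2\le a^2g(\eta)\,|g''(\eta)|. \tag{2.13}$$

*Proof.* For $\xi>0$ we have $\alpha'/\alpha=1+m/\xi$ and $\alpha''/\alpha=(1+m/\xi)^2-m/\xi^2$. Hence

$$\alpha''\ge\alpha,\qquad\alpha\alpha''\ge(1-1/m)\,\alpha'^2. \tag{2.14}$$

Put $\Psi(\tau)=\int_{-\infty}^{\tau+1}\alpha$ and, for $C>0$,

$$F(\xi,\eta)=\bigl(\alpha'(\xi)g(\eta)+C\Psi(\xi-\eta),\ \ -\alpha(\xi)g'(\eta)-C\Psi(\xi-\eta)\bigr).$$

Then (2.12) holds. The skew part of $F'$ has off-diagonal entry $J=\alpha'(\xi)g'(\eta)$. The symmetric part is

$$S=\begin{pmatrix}\alpha''g&0\\0&-\alpha g''\end{pmatrix}+C\alpha(\xi-\eta+1)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

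A $2\times2$ matrix is $a$-angle-bounded if $S\ge0$ and $J^2\le a^2\det S$. Indeed, $\langle Sp,p\rangle\langle Sp',p'\rangle\ge\det S\cdot\det(p,p')^2$. We check three regions.

If $\xi\le0$ or $\eta\le0$, then $J=0$ and $S\ge0$.

If $\eta\ge1$, then $S\ge0$ and $\det S\ge\alpha\alpha''g|g''|$. So (2.13) and (2.14) give the assertion.

Finally let $\xi>0$ and $0\le\eta\le1$. Then $S\ge S_0$, where $S_0$ has $\alpha(\xi)$ in place of $\alpha(\xi-\eta+1)$. The first diagonal entry of $S_0$ is positive, and

$$\det S_0=-\alpha\alpha''gg''+C\alpha(\alpha''g-\alpha g'')\ge\alpha\alpha''g\,(C/2-|g''|).$$

By (2.14), one sufficiently large $C$ makes this at least $J^2/a_0^2$ throughout the region. Hence $S\ge S_0\ge0$ and $J^2\le a_0^2\det S$. ∎

Any positive nonincreasing $C^1$ function on $[1,\infty)$ can serve as $g'$ there. Extend it to a nonnegative $C^1$ function vanishing on $(-\infty,0]$, and take a large constant of integration to obtain (2.11).

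## 3. Main Results

Let $X$ be a real Banach space and $Y$ a closed subspace of $X^*$. Let $\{P_n\}$ be bounded finite-rank projections of $X$ such that

$$P_n^*X^*\subset Y,\qquad P_nx\to x\ \ (x\in X),\qquad P_n^*y\to y\ \ (y\in Y), \tag{3.1}$$

with convergence in norm. Increasing finite-rank orthogonal projections converging strongly to the identity of a separable Hilbert space are an example.

The $P_n$ are uniformly bounded, and $X$ is separable. Moreover, $x\mapsto\sup\{\langle y,x\rangle:y\in Y,\ \|y\|\le1\}$ is an equivalent norm on $X$. So Section 2 applies, with $E=Y$, to maps from $Y$ to $X$.

We assume the following.

(i) $K:X\to Y$ and $F:Y\to X$ are continuous and monotone.

(ii) $X$ is reflexive, or $F$ is *weakly compact*, that is, it maps bounded sets into relatively weakly compact sets.

(iii) $F$ has an angle function $a$ with $\int_1^\infty dr/(r\,a(r)^2)=\infty$.

**Theorem 3.1.** *Under (3.1) and* (i)–(iii), *the map $I+KF$ is a homeomorphism of $Y$ onto $Y$. For every $h\in Y$ and every $n$, the Galerkin equation*

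$$u_n+P_n^*KP_nFu_n=P_n^*h \tag{3.2}$$

*has exactly one solution. The sequence $\{u_n\}$ converges in norm to the solution $u$ of $u+KFu=h$. This convergence persists if $h$ in (3.2) is replaced by any sequence $h_n\to h$ in $Y$.*

*Proof.* Put $P_\infty=I$. We consider sequences $n_j\in\mathbb N\cup\{\infty\}$, $\lambda_j\in[0,1]$ and $h_j\to h$, and define

$$k_j(w)=P_{n_j}^*\bigl(h_j-\lambda_jKP_{n_j}w\bigr),\qquad w\in X .$$

Each $-k_j$ is monotone. Therefore, if $u_j=k_j(Fu_j)$, then

$$\langle u_j-k_j(w),\ Fu_j-w\rangle\le0,\qquad w\in X. \tag{3.3}$$

*Step 1. If $u_j=k_j(Fu_j)$ for all $j$, then $\{u_j\}$ and $\{Fu_j\}$ are bounded.*

Suppose not. After passing to a subsequence, $\|u_j\|+\|Fu_j\|\to\infty$, the $\lambda_j$ converge, and $n_j$ is constant or tends to infinity. Put $w_0=F0$ and $g_j=Fu_j-w_0$. Then $\langle u_j,g_j\rangle\ge0$. Also $k_j(w_0)$ converges in norm to some $k\in Y$. Write $\varepsilon_j=\|k_j(w_0)-k\|$.

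The sequence $P_{n_j}w_0$ converges, and $K$ is bounded near its limit. Hence there are $r,M>0$ such that $\|k_j(w_0-e)\|\le M$ for $\|e\|\le r$ and all large $j$. Taking $w=w_0-e$ in (3.3), we find

$$\langle u_j,e\rangle\le\langle u_j,g_j+e\rangle\le M(\|g_j\|+r).$$

Thus

$$r\|u_j\|\le M(\|g_j\|+r). \tag{3.4}$$

Taking $w=w_0$ in (3.3) gives $\langle u_j,g_j\rangle\le\langle k,g_j\rangle+\varepsilon_j\|g_j\|$. On the other hand, Lemma 2.4 gives $\langle k+y-u_j,g_j\rangle\le C_y\,\mu(\|u_j\|)$ for every $y\in Y$. Adding, we obtain

$$\langle y,g_j\rangle\le(C_y+1)\bigl(\mu(\|u_j\|)+\varepsilon_j\|g_j\|\bigr),\qquad y\in Y .$$

By the uniform boundedness principle, $\|g_j\|\le C(\mu(\|u_j\|)+\varepsilon_j\|g_j\|)$. Since $\varepsilon_j\to0$, for large $j$ we have

$$\|g_j\|\le2C\mu(\|u_j\|). \tag{3.5}$$

Because $\mu(N)=o(N)$, (3.4) and (3.5) bound $\{u_j\}$, and then $\{g_j\}$. This is a contradiction.

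*Step 2. Equation (3.2) has a solution for finite $n$, and at most one for every $n\le\infty$.*

For finite $n$, consider the maps
$$u\mapsto u+\lambda P_n^*KP_nFu-P_n^*h,\qquad0\le\lambda\le1,$$
on the finite-dimensional space $P_n^*X^*$. By Step 1, their zeros lie in one bounded set. The Brouwer degree on a large ball is $1$ at $\lambda=0$, so there is a zero at $\lambda=1$.

If $u$ and $u'$ both solve (3.2), then (3.3) gives $\langle u-u',Fu-Fu'\rangle\le0$. Monotonicity and Lemma 2.5 give $Fu=Fu'$. The equation then gives $u=u'$.

*Step 3. Let $\lambda_j=1$, $n_j\to\infty$ and $u_j=k_j(Fu_j)$, where $n_j=\infty$ is permitted. Then $\{u_j\}$ converges in norm to a solution of (1.3).*

By Step 1, condition (ii) and separability, every subsequence has a further subsequence along which

$$u_j\to u\ \text{ weak}^*\text{ in }X^*,\qquad Fu_j\to v\ \text{ weakly in }X,\qquad\langle u_j,Fu_j\rangle\to L .$$

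In $\langle u_j-u_i,Fu_j-Fu_i\rangle\ge0$, let $j\to\infty$ and then $i\to\infty$. This gives $L\ge\langle u,v\rangle$.

Since $k_j(w)\to h-Kw$ in norm, (3.3) gives

$$L-\langle u,w\rangle-\langle h-Kw,v-w\rangle\le0,\qquad w\in X. \tag{3.6}$$

The choice $w=v$ shows that $L=\langle u,v\rangle$. So (3.6) reads $\langle u-h+Kw,v-w\rangle\le0$. Put $w=v-\tau e$ with $e\in X$, and let $\tau\downarrow0$. We obtain $u=h-Kv$, and in particular $u\in Y$.

Monotonicity of $F$ now yields $\langle u-y,v-Fy\rangle\ge0$ for all $y\in Y$. The same limiting argument gives $v=Fu$. Thus $u+KFu=h$, and

$$\langle u_j-u,Fu_j-Fu\rangle\to L-\langle u,v\rangle=0 .$$

By Lemma 2.5, $Fu_j\to Fu$ in norm. Consequently $u_j=k_j(Fu_j)\to h-KFu=u$ in norm. The limit is unique by Step 2, so the whole sequence converges.

Steps 2 and 3 with $n_j=j$ prove existence and Galerkin convergence. Step 3 with $n_j=\infty$ proves that $(I+KF)^{-1}$ is continuous. ∎

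The integral condition cannot be weakened.

**Theorem 3.2.** *Let $a:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\int_1^\infty dr/(r\,a(r)^2)<\infty$. Let $K(v_1,v_2)=(v_2,-v_1)$. There are a monotone $C^1$ map $F$ of the Euclidean plane with angle function $a$, and a point $h$, such that $u+KFu=h$ has no solution.*

*Proof.* Choose $g$ satisfying (2.11) with

$$g'(\eta)=\exp\Bigl(-\frac32\int_1^\eta\frac{dr}{r\,a(r)^2}\Bigr),\qquad\eta\ge1 .$$

By hypothesis, $g'$ decreases from $1$ to a limit $c>0$. For $\eta\ge1$ we have

$$g(\eta)\ge1+(\eta-1)g'(\eta)\ge\eta g'(\eta)\ge c\eta,\qquad|g''(\eta)|=\frac{3g'(\eta)}{2\eta\,a(\eta)^2}.$$

So (2.13) holds with $m=3$ and the constant $a(\eta)$. Let $F$ be given by Lemma 2.6 with $a_0=a(0)$. Since $a$ is nondecreasing, it is an angle function for $F$.

Take $h=(h_1,1)$ with $c\,\alpha'(h_1)\ge1$. A solution $u=(\xi,\eta)$ would satisfy

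$$\xi=h_1-F_2(u)\ge h_1,\qquad\eta=1+F_1(u)\ge1 .$$

By (2.12), it would follow that $\eta\ge1+\alpha'(h_1)\,c\eta\ge1+\eta$, which is impossible. ∎

Even a constant angle function does not imply (1.4) or $3^*$-monotonicity. The same examples show that the threshold $a^2$ in Theorem 2.3 is exact.

**Theorem 3.3.** *Let $a>0$ and $0\le\beta<a^2$. There is a $C^1$ map $F:\mathbb R^2\to\mathbb R^2$ whose Jacobians are all $a$-angle-bounded, with the following properties.*

(a) *$F$ is not $3^*$-monotone, and hence is not angle-bounded.*

(b) *Inequality (2.7) with exponent $\beta$ fails for every $t\in(0,1]$, whatever constant replaces $\beta/t$.*

*Proof.* Choose $q\in(0,1)$ with $\beta<q/(1-q)<a^2$. Then choose $m\ge3$ with
$$\frac m{m-1}\cdot\frac q{1-q}\le a^2.$$
Take $g$ satisfying (2.11) with $g'(\eta)=q\eta^{q-1}$ for $\eta\ge1$. There $g(\eta)\ge\eta^q$, so (2.13) holds. Let $F$ be given by Lemma 2.6 with $a_0=a$.

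Put $x=(0,1)$, $w=(2,1)$ and $z=(1,\eta)$ with $\eta\ge1$. By (2.12),

$$\langle Fz-Fx,w-z\rangle=F_1(z)-(\eta-1)F_2(z)\ge\alpha'(1)\,\eta^q. \tag{3.7}$$

This is unbounded, which proves (a).

For (b), take $y=(2/t,1)$, so that $x+t(y-x)=w$. With $s=\eta^{-1/(1+\beta)}$, the right side of (2.7) is $O(\eta^{\beta/(1+\beta)})$. Since $\beta/(1+\beta)<q$, this contradicts (3.7). ∎

For systems of integral equations, the hypothesis becomes a pointwise condition on a matrix.

**Corollary 3.4.** *Let $\kappa:[0,1]^2\to\mathbb R^{d\times d}$ be continuous, and suppose that*
$$\iint\langle\kappa(x,y)v(y),v(x)\rangle\,dx\,dy\ge0\quad\text{for all }v\in L^1([0,1];\mathbb R^d).$$
*Let $f:[0,1]\times\mathbb R^d\to\mathbb R^d$ and its Jacobian $\partial_uf$ be continuous. Suppose that $\partial_uf(y,u)$ is $a(|u|)$-angle-bounded for all $y,u$, where $a$ is positive, continuous, nondecreasing and satisfies (1.5).*

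*Then, for every continuous $h$, the system (1.2) on $[0,1]$ has exactly one continuous solution. Its Galerkin approximations by dyadic step functions exist, are unique, and converge to it uniformly.*

*Proof.* Let $X=L^1([0,1];\mathbb R^d)$ and let $Y$ be the closure of the dyadic step functions in $L^\infty$. The dyadic averaging operators satisfy (3.1), and $Y$ contains all continuous functions. The integral operator $K$ is bounded and monotone, and its values are continuous functions.

The superposition operator $F:Y\to X$ is continuous and monotone. It maps bounded sets to uniformly bounded sets, which are relatively weakly compact in $L^1$. The Jacobians of its planar sections are integrals of planar compressions of $\partial_uf$. Since the angle-bounded matrices with a given constant form a closed convex cone, $a$ is an angle function for $F$.

Theorem 3.1 applies, and $u=h-KFu$ is continuous. ∎

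Lemma 2.4 also gives the conclusion of the Brézis–Haraux theorem [7] for maps that need not be $3^*$-monotone. The proof follows their argument.

**Corollary 3.5.** *Let $H$ be a real Hilbert space. Let $F:H\to H$ be continuous and monotone, with an angle function satisfying (1.5), and let $G$ be maximal monotone in $H$. Then $R(F+G)$ and $R(F)+R(G)$ have the same closure and the same interior.*

*Proof.* The sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone [14]. Adding $\varepsilon I$ makes it surjective [15]. So for $h\in H$ and $0<\varepsilon\le1$ there is $u_\varepsilon$ with $h-\varepsilon u_\varepsilon\in(F+G)u_\varepsilon$.

Let $k=Fx+g$ with $g\in Gw$. Monotonicity of $G$ and (2.10) give

$$\varepsilon\|u_\varepsilon\|^2+\langle k-h,u_\varepsilon\rangle\le\varepsilon\langle u_\varepsilon,w\rangle+\langle k-h,w\rangle+C_{x,w}\,\mu(\|u_\varepsilon\|). \tag{3.8}$$

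If $h\in R(F)+R(G)$, take $k=h$. Since $\mu(N)=o(N)$, (3.8) forces $\varepsilon u_\varepsilon\to0$. Hence $h\in\overline{R(F+G)}$.

If $h$ is an interior point of $R(F)+R(G)$, take $k=h+e$ for small $e$. Then (3.8) gives $\langle e,u_\varepsilon\rangle\le C_e\,\mu(\|u_\varepsilon\|)$. By uniform boundedness, $\|u_\varepsilon\|\le C\mu(\|u_\varepsilon\|)$, so $\{u_\varepsilon\}$ is bounded. By maximality, any weak cluster point $u$ as $\varepsilon\to0$ satisfies $h\in(F+G)u$.

The reverse inclusions follow from $R(F+G)\subset R(F)+R(G)$. ∎

For comparison, we recall the classical result. It is not used in the proofs above.

**Theorem BB** (Brézis and Browder [6]; see [11] for a Hilbert space version). *In the setting (3.1), let $K$ be bounded, continuous and monotone. Let $F$ be continuous, weakly compact and angle-bounded in the sense of (1.4). Then (1.3) and (3.2) are uniquely solvable, and $u_n\to u$ in norm.*

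**Remark 3.6.** By Theorem 2.3(ii), Theorem BB is a special case of Theorem 3.1. The new hypothesis is weaker in two ways: it concerns only derivatives, and it allows their angle constants to be unbounded. Boundedness of $K$ is not needed, and neither is boundedness of $F$ when $X$ is reflexive. The sharpness in Theorem 3.2 concerns the class of all maps with a given angle function. An individual equation may of course be solvable without (1.5).

**Remark 3.7.** For continuous monotone maps on a separable Hilbert space, condition (iii) supplies the solution whose existence is assumed in [11], and shows that it is unique. Unlike [11], we assume norm continuity, and our approximations solve implicit finite-dimensional equations. By the last assertion of Theorem 3.1, these equations need only be solved in $P_n^*X^*$ up to residuals tending to zero.

**Remark 3.8.** Asplund [16] showed that a linear monotone map is $n$-cyclically monotone exactly when (1.1) holds with $a=\tan(\pi/n)$. Every $3$-cyclically monotone map satisfies (1.4) with $\sigma=1$. Theorem 3.3 therefore shows that no positive bound on the angle of the derivatives forces a nonlinear map to be $n$-cyclically monotone for any $n\ge3$. We have not decided whether (2.7), with some constant, holds at the endpoint $\beta=a^2$.

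**Remark 3.9.** For $a(r)=c\,(\log(e+r))^p$ with $c>0$ and $p\ge0$, the substitution $\tau=\log r$ shows that (1.5) is equivalent to $\int_1^\infty\tau^{-2p}\,d\tau=\infty$. Thus Theorem 3.1 applies for $p\le1/2$, and Theorem 3.2 gives an unsolvable equation for every $p>1/2$.
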